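# Triality in the Indefinite Region for 4th-Order Polynomial, Log-Sum-Exp and General Convex Canonical Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function plus a convex function of $m$ quadratic functions. For quartic and log-sum-exp terms, the triality theorem of Chen and Gao describes the dual critical points at which the Lagrangian Hessian $G$ is definite. We extend all three parts of that theorem to indefinite $G$ and to every finite convex function. Each dual point gives a lower bound on an explicit affine subspace, and we prove that these bounds always recover the global infimum, with no existence condition. In the setting of Chen and Gao, dual points with at most $m-1$ negative eigenvalues suffice, and this number is sharp. When $G$ is nonsingular and the multiplier is unique, we give necessary and sufficient dual conditions for local minima and maxima, including degenerate ones. For the quartic and log-sum-exp problem we also relate primal and dual saddle points and order the critical values. An example shows that the earlier double-min statement on affine subspaces is false, and we prove a corrected form.

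## 1 Introduction

The subject of this paper is the nonconvex problem

$$
(\mathcal P):\quad \min_{x\in\mathbb R^n}\ \Pi(x)=\tfrac12x^TAx-f^Tx+V(\xi(x)),\qquad \xi_i(x)=\tfrac12x^TA_ix-b_i^Tx .
$$

Here $i=1,\dots,m$ with $m\ge1$, the matrices $A,A_i$ are symmetric, and $V:\mathbb R^m\to\mathbb R$ is convex. The leading example is the problem of Chen and Gao [6], in which $b_i=0$, $m=p+r$ and

$$
V(y)=\frac1\beta\log\Big(1+\sum_{i=1}^pe^{\beta(y_i+d_i)}\Big)+\sum_{j=1}^r\frac{\alpha_j}2(y_{p+j}+c_j)^2,\qquad \beta,\alpha_j>0. \tag{1}
$$

It contains double-well energies and smoothed minimax problems. Since we do not require $V$ to be smooth, $(\mathcal P)$ also contains the minimax problems themselves.

Canonical duality attaches to $(\mathcal P)$ a dual function $\Pi^d(\zeta)$ and a matrix $G(\zeta)=A+\sum\zeta_iA_i$. The triality theorem of [6], which builds on Gao and Wu [9], assumes that the range of $\xi$ is convex and makes three assertions about a dual critical point. If $G\succ0$, the point yields a global minimizer. If $G\prec0$, primal and dual local maximizers correspond. If $G\prec0$, local minimizers correspond when $m=n$, and on affine subspaces otherwise. The saddle points with indefinite $G$, and their possible ordering, are left there for future work.

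Zălinescu [15] gave a rigorous treatment for general convex $V$. His global result requires $G\succeq0$. His local results require $G\prec0$ and $\nabla^2V\succ0$, and they rest on second-order conditions, which do not decide degenerate points. For $m=1$ much more is known [7, 11, 13]. For larger $m$, exactness of the semidefinite dual needs additional hypotheses, as in [10].

Indefinite multipliers have been studied in other settings. Bounds on their number of negative eigenvalues are due to Yuan [14] for two constraints, and to Arutyunov and Karamzin [2, 3] in general. Bomze and Overton [5] give copositivity conditions for two constraints. Closest to our global argument is the topological theory of quadratic inequalities of Agrachev and Lerario [1], which Blekherman and Dunbar [4] used to obtain infeasibility certificates for three quadrics. We borrow from [1] the idea of homogenizing and selecting a multiplier continuously on projective space.

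Our purpose is to prove a triality theorem without definiteness. The main step is to assign one explicit affine subspace to each dual point, and to show that the subspaces of the points with dual value at least $\inf\Pi$ cover $\mathbb R^n$. The sharp form of this statement comes from a refinement of the Borsuk–Ulam theorem. Its local form characterizes local minimizers. No assumption is made on the range of $\xi$.

Section 2 constructs the dual problem and the subspaces. Section 3 proves the triality theorem and an ordering theorem. Section 4 applies them to the two special problems of [6]. Section 5 gives examples and counterexamples, and Section 6 concludes. The topological lemma is proved in the Appendix.

## 2 Canonical dual problem and analytical solutions

For a symmetric matrix $G$ we write $G[h]=h^TGh$, and $G=G_+-G_-$ for its decomposition into positive and negative parts. The matrices $G_\pm\succeq0$ have orthogonal ranges. They depend continuously on $G$, and smoothly near a nonsingular $G$.

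Let $V^*$ be the conjugate of $V$, and put

$$
G(\zeta)=A+\sum_i\zeta_iA_i,\qquad f(\zeta)=f+\sum_i\zeta_ib_i .
$$

The total complementary function is

$$
\Xi(x,\zeta)=\tfrac12G(\zeta)[x]-f(\zeta)^Tx-V^*(\zeta).
$$

Because $V$ is finite, $V^*\ge-V(0)$ and $V^*(\zeta)/|\zeta|\to\infty$ as $|\zeta|\to\infty$. Hence $\Xi(x,\cdot)$ is concave and upper semicontinuous, with compact superlevel sets. Fenchel's inequality reads

$$
\Xi(x,\zeta)\le\Pi(x),\quad\text{with equality if and only if }\zeta\in\partial V(\xi(x)). \tag{2}
$$

As in [15], we use the dual space

$$
\mathcal S_a=\{\zeta\in\operatorname{dom}V^*:\ f(\zeta)\in\operatorname{Ran}G(\zeta)\}.
$$

For $\zeta\in\mathcal S_a$, the analytical solution and the canonical dual function are

$$
x_\zeta=G(\zeta)^\dagger f(\zeta),\qquad \Pi^d(\zeta)=-\tfrac12G(\zeta)^\dagger[f(\zeta)]-V^*(\zeta),
$$

where $\dagger$ denotes the pseudoinverse. We set $\Pi^d=-\infty$ outside $\operatorname{dom}V^*$. Local extrema of $\Pi^d$ refer to full neighborhoods in $\mathbb R^m$. Completing the square gives

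$$
\Xi(x,\zeta)=\Pi^d(\zeta)+\tfrac12G(\zeta)[x-x_\zeta]. \tag{3}
$$

We call $\bar\zeta$ a *multiplier* of $\bar x$, and $(\bar x,\bar\zeta)$ a *critical pair*, if

$$
\bar\zeta\in\partial V(\xi(\bar x))\quad\text{and}\quad G(\bar\zeta)\bar x=f(\bar\zeta).
$$

By (2) and (3), such a pair satisfies the complementary-dual principle $\Pi(\bar x)=\Xi(\bar x,\bar\zeta)=\Pi^d(\bar\zeta)$ of [6, 9]. If $V$ is differentiable, each critical point of $\Pi$ has exactly one multiplier.

Let $k(\zeta)$ be the number of negative eigenvalues of $G(\zeta)$. The *flat* of $\zeta\in\mathcal S_a$ is the affine subspace

$$
L(\zeta)=\{z\in\mathbb R^n:\ G_-(\zeta)(z-x_\zeta)=0\},
$$

of codimension $k(\zeta)$. By (2) and (3),

$$
\Pi(z)\ \ge\ \Xi(z,\zeta)=\Pi^d(\zeta)+\tfrac12G_+(\zeta)[z-x_\zeta]\ \ge\ \Pi^d(\zeta)\qquad(z\in L(\zeta)). \tag{4}
$$

A set $\Gamma\subset\mathcal S_a$ is *covering* if its flats cover $\mathbb R^n$. Our dual problem is

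$$
(\mathcal P^d):\quad \max_{\Gamma\text{ covering}}\ \inf_{\zeta\in\Gamma}\Pi^d(\zeta).
$$

A single point is covering exactly when $G(\zeta)\succeq0$. Thus the usual canonical dual maximization is the restriction of $(\mathcal P^d)$ to singletons.

To detect the flats through a point $z$, put $g_z(\zeta)=G(\zeta)z-f(\zeta)$ and

$$
Q_z(x,\zeta)=g_z(\zeta)^T(x-z)+\tfrac12G_+(\zeta)[x-z],
$$

$$
M_z(x,\zeta)=\Xi(z,\zeta)+Q_z(x,\zeta)=\Xi(x,\zeta)+\tfrac12G_-(\zeta)[x-z]. \tag{5}
$$

The function $Q_z(x,\zeta)$ is continuous in $(z,x,\zeta)$ and convex in $x$.

**Lemma 1.** *Let $\zeta\in\operatorname{dom}V^*$. Then $M_z(\cdot,\zeta)$ is bounded below if and only if $\zeta\in\mathcal S_a$ and $z\in L(\zeta)$. In that case its minimum is $\Pi^d(\zeta)$.*

*Proof.* The function is bounded below exactly when $g_z(\zeta)\in\operatorname{Ran}G_+(\zeta)$, and this forces $\zeta\in\mathcal S_a$. For $\zeta\in\mathcal S_a$ we have $g_z=G(z-x_\zeta)$, which lies in $\operatorname{Ran}G_+$ exactly when $G_-(z-x_\zeta)=0$. In that case $G_-[x-z]=G_-[x-x_\zeta]$, so (3) and (5) give $M_z(x,\zeta)=\Pi^d(\zeta)+\frac12G_+[x-x_\zeta]$. ∎

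## 3 Triality theory

The local statements use the following hypothesis.

**(H)** $(\bar x,\bar\zeta)$ is a critical pair, $\bar\zeta$ is the only multiplier of $\bar x$, and $\bar G=G(\bar\zeta)$ is nonsingular.

Every critical pair considered in the triality theorem of [6] satisfies (H). Under (H) we write $k=k(\bar\zeta)$ and $\bar\gamma=\Pi(\bar x)=\Pi^d(\bar\zeta)$. We call $V$ *regular* if it is $C^\infty$ near $\xi(\bar x)$ and $D=\nabla^2V(\xi(\bar x))\succ0$. The function (1) is always regular.

We need two lemmas. The first is proved in the Appendix. In it, $\mathbb S^n$ is the unit sphere of pairs $(h,t)\in\mathbb R^n\times\mathbb R$.

**Lemma 2.** *Let a symmetric $n\times n$ matrix $G(\zeta)$ and a vector $g(\zeta)\in\mathbb R^n$ depend affinely on $\zeta\in\mathbb R^m$. Let $\varphi:\mathbb S^n\to\mathbb R^m$ be continuous and even, with $G(\varphi(h,0))[h]>0$ whenever $|h|=1$. Then there is $(h,t)\in\mathbb S^n$ with $t\ne0$ such that $\zeta=\varphi(h,t)$ satisfies*

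$$
G_+(\zeta)h+t\,g(\zeta)=0\qquad\text{and}\qquad k(\zeta)\le m-1 .
$$

**Lemma 3.** *Assume (H), and let $\bar x$ be a local minimizer of $\Pi$. For all $z$ near $\bar x$ there are $y_z\in\mathbb R^n$ and $\zeta_z\in\partial V(\xi(y_z))\cap\mathcal S_a$ such that $(y_z,\zeta_z)\to(\bar x,\bar\zeta)$ as $z\to\bar x$, and*

$$
\nabla_xM_z(y_z,\zeta_z)=0,\qquad z\in L(\zeta_z),\qquad \Pi^d(\zeta_z)\ge\bar\gamma .
$$

*Proof.* Let $X$ be a closed ball centered at $\bar x$ on which $\Pi\ge\bar\gamma$. Let $K$ be a closed ball containing the bounded set $\partial V(\xi(X))$. On $X\times K$, the correspondence

$$
(y,\zeta)\mapsto\Big(\operatorname*{argmin}_{x\in X}Q_z(x,\zeta)\Big)\times\partial V(\xi(y))
$$

has nonempty convex values, and its graph is closed, jointly with the parameter $z$. By Kakutani's theorem it has a fixed point $(y_z,\zeta_z)$. By (2) and (5), every fixed point $(y,\zeta)$ satisfies

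$$
M_z(x,\zeta)\ge M_z(y,\zeta)=\Pi(y)+\tfrac12G_-(\zeta)[y-z]\ge\bar\gamma\qquad(x\in X). \tag{6}
$$

Take $z=x=\bar x$. The left side is $\Xi(\bar x,\zeta)\le\bar\gamma$, so equality holds throughout. Hence $\zeta\in\partial V(\xi(\bar x))$. Also $\bar x$ is an interior minimizer of $M_{\bar x}(\cdot,\zeta)$, so $g_{\bar x}(\zeta)=0$. By (H), $\zeta=\bar\zeta$. The two equalities in (6) then give $\bar G_+[y-\bar x]=\bar G_-[y-\bar x]=0$, so $y=\bar x$.

Thus $(\bar x,\bar\zeta)$ is the only fixed point for $z=\bar x$, and compactness gives $(y_z,\zeta_z)\to(\bar x,\bar\zeta)$. For $z$ near $\bar x$, the point $y_z$ is interior to $X$, so it minimizes the convex function $M_z(\cdot,\zeta_z)$ on $\mathbb R^n$. Lemma 1 and (6) finish the proof. ∎

We can now state the main result. The symbol $\operatorname{ind}$ denotes the number of negative eigenvalues.

**Theorem 4 (Triality Theorem).**

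**1. Global min-max duality.** *Let $\Pi$ be bounded below. Put $\ell=m-1$ if $f(\zeta)$ is bounded on $\operatorname{dom}V^*$, which holds if all $b_i=0$ or if $V$ is Lipschitz. Put $\ell=m$ otherwise. Then*

$$
\inf_{x\in\mathbb R^n}\Pi(x)=\max_{\Gamma\text{ covering}}\ \inf_{\zeta\in\Gamma}\Pi^d(\zeta), \tag{7}
$$

*and the maximum is attained by a set on which $k(\zeta)\le\ell$. Every maximizing set contains a multiplier of each global minimizer.*

*In the remaining statements, assume (H).*

**2. Local min-max duality.** *The point $\bar x$ is a local minimizer of $\Pi$ if and only if, for every neighborhood $\mathcal S_0$ of $\bar\zeta$, the flats $L(\zeta)$ with $\zeta\in\mathcal S_0\cap\mathcal S_a$ and $\Pi^d(\zeta)\ge\bar\gamma$ cover a neighborhood of $\bar x$.*

**3. Double-max duality.** *The point $\bar x$ is a local maximizer of $\Pi$ if and only if $k=n$ and $\bar\zeta$ is a local maximizer of $\Pi^d$.*

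**4. Double-min duality.**

- *(a) If $k=m$, then $\bar x$ is a local minimizer of $\Pi$ if and only if $\bar\zeta$ is a local minimizer of $\Pi^d$.*
- *(b) If $\bar\zeta$ is a local minimizer of $\Pi^d$, then $k\ge m$, and $\bar x$ minimizes $\Pi$ on a smooth submanifold of dimension $n+m-k$ through $\bar x$.*
- *(c) If $\bar x$ is a local minimizer of $\Pi$, then $k\le m$. For regular $V$, the point $\bar x$ is a local minimizer if and only if $\bar\zeta$ minimizes $\Pi^d$ on some smooth submanifold of dimension $k$ through $\bar\zeta$.*

**5. Saddle duality.** *For regular $V$, there is a local diffeomorphism $(x,\eta)\mapsto(\zeta,v)$ from $\mathbb R^n\times\mathbb R^m$ to $\mathbb R^m\times\mathbb R^n$, sending $(\bar x,0)$ to $(\bar\zeta,0)$, such that*

$$
\Pi(x)-\tfrac12|\eta|^2=\Pi^d(\zeta)+\tfrac12\bar G[v].
$$

*In particular, $\nabla^2\Pi(\bar x)$ and $\nabla^2\Pi^d(\bar\zeta)$ have the same nullity, and*

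$$
\operatorname{ind}\nabla^2\Pi(\bar x)=\operatorname{ind}\nabla^2\Pi^d(\bar\zeta)+k-m. \tag{8}
$$

The theorem of [6] concerns the cases $k=0$ and $k=n$. Its condition $m=n$ is the special case $k=n$ of the condition $k=m$. Its affine subspaces are replaced here by submanifolds, and Example 3 shows that an affine subspace does not suffice in 4(b).

*Proof.*

**1.** Let $\gamma=\inf\Pi$. By (4), $\inf_\Gamma\Pi^d\le\gamma$ for every covering $\Gamma$. We shall show that for each $z\in\mathbb R^n$ there is $\zeta\in\operatorname{dom}V^*$ with

$$
k(\zeta)\le\ell\qquad\text{and}\qquad M_z(x,\zeta)\ge\gamma\quad\text{for all }x. \tag{9}
$$

By Lemma 1, the set $\{\zeta\in\mathcal S_a: k(\zeta)\le\ell,\ \Pi^d(\zeta)\ge\gamma\}$ is then covering, which proves (7).

*Step 1.* We first obtain (9) with $\ell=m-1$, using only $\Pi\ge\gamma$ and the condition

$$
\sup_{\zeta\in\operatorname{dom}V^*}G(\zeta)[h]\ge0\qquad\text{for all }h. \tag{10}
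$$

Fix $\varepsilon>0$ and put $G^\varepsilon=G+\varepsilon I$. For $\omega=(h,t)\in\mathbb S^n$ and $\zeta\in\operatorname{dom}V^*$, define

$$
H(\omega,\zeta)=\tfrac12G^\varepsilon(\zeta)[h]+t\,g_z(\zeta)^Th+t^2\big(\Xi(z,\zeta)-\gamma+\varepsilon\big).
$$

This function is continuous and even in $\omega$, and concave in $\zeta$. For each $\omega$, some $\zeta$ makes it positive. For $t=0$ this follows from (10). For $t\ne0$ it follows from (2), because

$$
H(\omega,\zeta)=t^2\big(\Xi(z+h/t,\zeta)-\gamma\big)+\varepsilon\big(\tfrac12|h|^2+t^2\big).
$$

By compactness, finitely many points $\zeta^1,\dots,\zeta^N$ serve for all $\omega$. Let $\varphi(\omega)$ be their convex combination with weights proportional to $\max\{0,H(\omega,\zeta^j)\}$. Then $\varphi$ is continuous and even, takes values in $\operatorname{dom}V^*$, and satisfies $H(\omega,\varphi(\omega))>0$ by concavity.

At $t=0$ this inequality is the hypothesis of Lemma 2 for $G^\varepsilon$, $g_z$ and $\varphi$. Let $(h,t)$ and $\zeta_\varepsilon=\varphi(h,t)$ be given by that lemma. Then $\operatorname{ind}G^\varepsilon(\zeta_\varepsilon)\le m-1$, and $u=h/t$ minimizes the convex function

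$$
q_\varepsilon(u)=\Xi(z,\zeta_\varepsilon)+g_z(\zeta_\varepsilon)^Tu+\tfrac12\big(G(\zeta_\varepsilon)+\varepsilon I\big)_+[u].
$$

Since $(G^\varepsilon)_+\succeq G^\varepsilon$, we have for all $u$

$$
q_\varepsilon(u)\ge q_\varepsilon(h/t)\ge t^{-2}H((h,t),\zeta_\varepsilon)+\gamma-\varepsilon>\gamma-\varepsilon .
$$

Taking $u=0$ shows that $\zeta_\varepsilon$ stays in a compact superlevel set of $\Xi(z,\cdot)$ as $\varepsilon\to0$. Any limit point satisfies (9), because $\Xi(z,\cdot)$ is upper semicontinuous, the positive part is continuous, and $\operatorname{ind}$ is lower semicontinuous.

*Step 2.* Suppose that $f(\zeta)$ is bounded on $\operatorname{dom}V^*$. If (10) failed, there would be $h$ and $\delta>0$ with $G(\zeta)[h]\le-\delta$ on $\operatorname{dom}V^*$. Then, for a constant $C$,

$$
\Pi(sh)=\max_\zeta\Xi(sh,\zeta)\le-\tfrac12\delta s^2+C|s|+V(0)\to-\infty\qquad(s\to\infty).
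$$

So (10) holds and Step 1 applies.

*Step 3.* In the general case, add $\frac12\max\{0,\frac12|x-z|^2-R\}^2$ to $\Pi$, where $R>0$. The new problem has the form $(\mathcal P)$ with $m+1$ quadratics and is bounded below by $\gamma$. Its total complementary function is

$$
\Xi(x,\zeta)+\mu\big(\tfrac12|x-z|^2-R\big)-\tfrac12\mu^2,\qquad\mu\ge0 .
$$

Its matrix is $G(\zeta)+\mu I$, so (10) holds. Step 1 gives $(\zeta_R,\mu_R)$ with $\operatorname{ind}(G(\zeta_R)+\mu_RI)\le m$ and

$$
\Xi(z,\zeta_R)+g_z(\zeta_R)^Tu+\tfrac12\big(G(\zeta_R)+\mu_RI\big)_+[u]\ge\gamma+\mu_RR\qquad\text{for all }u.
$$

Taking $u=0$ shows that $\zeta_R$ is bounded and that $\mu_RR\le\Pi(z)-\gamma$. Letting $R\to\infty$ gives (9) with $\ell=m$.

Finally, let $\Gamma$ be maximizing and let $x^*$ be a global minimizer. Choose $\zeta\in\Gamma$ with $x^*\in L(\zeta)$. Equality holds throughout (4). Hence $\zeta\in\partial V(\xi(x^*))$ and $G_\pm(\zeta)(x^*-x_\zeta)=0$, so $\zeta$ is a multiplier of $x^*$.

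**2.** Necessity is Lemma 3, and sufficiency follows from (4).

For the rest of the proof we fix some notation. Let $F$ be the $n\times m$ matrix with columns $A_i\bar x-b_i$. For $\zeta=\bar\zeta+w$ near $\bar\zeta$ we have $g_{\bar x}(\zeta)=Fw$. Therefore

$$
x_\zeta=\bar x-G(\zeta)^{-1}Fw,\qquad \Pi^d(\zeta)=\bar\gamma-\Delta(\zeta)-\tfrac12G(\zeta)^{-1}[Fw], \tag{11}
$$

where $\Delta(\zeta)=\Pi(\bar x)-\Xi(\bar x,\zeta)\in[0,\infty]$. By (2), uniqueness of the multiplier says that

$$
\Delta(\bar\zeta+w)=0\ \text{ and }\ Fw=0\quad\Longrightarrow\quad w=0. \tag{12}
$$

Let $E_\pm$ be the positive and negative spectral subspaces of $\bar G$, and let $P$ be the orthogonal projector onto $E_-$. Let $P_+(\zeta)$ be the orthogonal projector onto $\operatorname{Ran}G_+(\zeta)$. For $\zeta$ near $\bar\zeta$, the map

$$
\Psi(\zeta,v)=G(\zeta)^{-1}f(\zeta)+P_+(\zeta)v,\qquad v\in E_+,
$$

is smooth, and $\Psi(\zeta,\cdot)$ parametrizes $L(\zeta)$ when $\zeta\in\operatorname{dom}V^*$. Its derivative at $(\bar\zeta,0)$ is

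$$
(w,v)\mapsto v-\bar G^{-1}Fw. \tag{13}
$$

Since $P$ commutes with $\bar G$, this derivative is injective (respectively surjective) exactly when $PF:\mathbb R^m\to E_-$ is.

**3.** The comparison used here is the one familiar from Toland's duality [12]. Let $\bar x$ be a local maximizer. By (2) it is also a local maximizer of $\Xi(\cdot,\bar\zeta)$, so $\bar G\prec0$. For $\zeta$ near $\bar\zeta$, the point $x_\zeta$ is near $\bar x$, and

$$
\Pi^d(\zeta)=\Xi(x_\zeta,\zeta)\le\Pi(x_\zeta)\le\bar\gamma .
$$

Conversely, let $\bar G\prec0$ and let $\bar\zeta$ be a local maximizer. If $\zeta=\bar\zeta+w\in\partial V(\xi(\bar x))$ is near $\bar\zeta$, then $\Delta(\zeta)=0$, and (11) forces $Fw=0$. So $w=0$ by (12). As the subdifferential is convex, it equals $\{\bar\zeta\}$. By upper semicontinuity of $\partial V$, every $\zeta\in\partial V(\xi(x))$ is near $\bar\zeta$ when $x$ is near $\bar x$. Then (2) and (3) give

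$$
\Pi(x)=\Xi(x,\zeta)\le\Pi^d(\zeta)\le\bar\gamma .
$$

**4.** We prove (b) and (c) first.

(b) Suppose $PFw=0$, that is, $Fw\in E_+$. If $Fw\ne0$, then $G(\bar\zeta+sw)^{-1}[Fw]>0$ for small $s\neq0$, and (11) contradicts minimality. So $Fw=0$. Now (11) gives $\Delta(\bar\zeta+sw)=0$ for small $s$, and (12) gives $w=0$.

Thus $PF$ is injective, $m\le k$, and $\Psi$ is an immersion at $(\bar\zeta,0)$. The image of a small neighborhood is a submanifold of dimension $m+n-k$. On it, $\Pi\ge\bar\gamma$ by (4).

(c) Let $\bar x$ be a local minimizer. If $PF$ is not onto $E_-$, there is $h\in E_-\setminus\{0\}$ with $F^Th=0$. Apply Lemma 3 to $z=\bar x+sh$. By (4), for small $s\neq0$,

$$
\bar\gamma\le\Xi(z,\zeta_z)=\Xi(\bar x,\zeta_z)+s\,h^TF(\zeta_z-\bar\zeta)+\tfrac12s^2G(\zeta_z)[h]<\bar\gamma,
$$

which is impossible. So $PF$ is onto, and $k\le m$.

Suppose in addition that $V$ is regular. The point $y=y_z$ of Lemma 3 solves the smooth equation

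$$
\nabla\Pi(y)+G_-\big(\nabla V(\xi(y))\big)(y-z)=0 .
$$

Its derivative in $y$ at $y=z=\bar x$ is

$$
\nabla^2\Pi(\bar x)+\bar G_-=\bar G_++FDF^T .
$$

All four matrices here are positive semidefinite. A null vector is therefore annihilated by both $\bar G_-$ and $\bar G_+$, so it is zero. By the implicit function theorem and the convergence $y_z\to\bar x$, both $y_z$ and $\zeta_z$ are smooth in $z$ near $\bar x$.

Differentiating $G_-(\zeta_z)(z-x_{\zeta_z})=0$ at $z=\bar x$ in a direction $h$ gives

$$
\bar G_-\big(h+\bar G^{-1}F\,d\zeta(h)\big)=0 .
$$

So $d\zeta$ is injective on $E_-$. The points $\zeta_z$, with $z\in\bar x+E_-$ near $\bar x$, thus form a $k$-dimensional submanifold on which $\Pi^d\ge\bar\gamma$.

Conversely, let $\bar\zeta$ minimize $\Pi^d$ on a $k$-dimensional submanifold $\mathcal N$, with tangent space $\mathcal T$ at $\bar\zeta$. Regularity makes $V^*$ smooth near $\bar\zeta$, with $\nabla^2V^*(\bar\zeta)=D^{-1}$. By (11), $\nabla\Pi^d(\bar\zeta)=0$ and

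$$
\nabla^2\Pi^d(\bar\zeta)=-D^{-1}-F^T\bar G^{-1}F .
$$

This form is nonnegative on $\mathcal T$, and it is negative at every $w\ne0$ with $PFw=0$. Hence $PF:\mathcal T\to E_-$ is bijective. By (13), the restriction of $\Psi$ to $\mathcal N\times E_+$ is a local diffeomorphism at $(\bar\zeta,0)$. By (4), $\Pi\ge\bar\gamma$ near $\bar x$.

(a) Let $k=m$. If $\bar\zeta$ is a local minimizer, the submanifold in (b) is open, so $\bar x$ is a local minimizer.

If $\bar x$ is a local minimizer, then $PF$ is onto, hence bijective, and $\Psi$ is injective near $(\bar\zeta,0)$. Take $\zeta$ near $\bar\zeta$ and put $z=\Psi(\zeta,0)$. By Lemma 3, $z=\Psi(\zeta_z,v)$ for some $v\in E_+$. As $\zeta\to\bar\zeta$, we have $\zeta_z\to\bar\zeta$ and $P_+(\zeta_z)v=z-x_{\zeta_z}\to0$, so $v\to0$. Injectivity gives $\zeta=\zeta_z$, and hence $\Pi^d(\zeta)\ge\bar\gamma$.

**5.** We use the standard proof of the Morse lemma with parameters, once in each variable of $\Xi$.

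Put $\zeta(x)=\nabla V(\xi(x))$, the maximizer of $\Xi(x,\cdot)$. Near $(\bar x,\bar\zeta)$, Taylor's formula gives $\Xi(x,\zeta)=\Pi(x)-\frac12J[\zeta-\zeta(x)]$, where

$$
J=2\int_0^1(1-s)\,\nabla^2V^*\big(\zeta(x)+s(\zeta-\zeta(x))\big)\,ds\succ0 .
$$

With $\eta=J^{1/2}(\zeta-\zeta(x))$, the pair $(x,\eta)$ is a local coordinate system in which $\Xi=\Pi(x)-\frac12|\eta|^2$.

Next define $T(\zeta)=(\bar G^{-1}G(\zeta))^{1/2}$ by the binomial series at $I$. Each matrix $\bar G(\bar G^{-1}G(\zeta))^j$ is symmetric, so $\bar GT$ is symmetric and $T^T\bar GT=\bar GT^2=G(\zeta)$. With $v=T(\zeta)(x-x_\zeta)$, the pair $(\zeta,v)$ is also a local coordinate system. By (3), $\Xi=\Pi^d(\zeta)+\frac12\bar G[v]$.

The change between these coordinate systems is the required map. Sylvester's law of inertia gives the assertions on the Hessians. ∎

*Remark.* The proofs of statements 2–5 use finiteness of $V$ only near $\xi(\bar x)$. They therefore apply to any proper lower semicontinuous convex $V$ with $\xi(\bar x)\in\operatorname{int}\operatorname{dom}V$. This includes the class used for local duality in [15].

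We next turn to the ordering question of [6]. For the function (1), write $\zeta=(\tau,\sigma)\in\mathbb R^p\times\mathbb R^r$ and $\tau_0=1-\sum_{i=1}^p\tau_i$. At a multiplier, all of $\tau_0,\dots,\tau_p$ are positive.

**Theorem 5 (Order of Critical Values).** *Let $V$ be given by (1), and let $(x,\zeta)$ and $(x',\zeta')$ be critical pairs. Suppose that for some $\kappa\ge1$,*

$$
G(\zeta)\preceq\kappa\,G(\zeta')\qquad\text{and}\qquad \tau_i\le\kappa\,\tau_i'\quad(i=0,\dots,p).
$$

*Then $\Pi(x')\le\Pi(x)$. The inequality is strict if $\tau\ne\tau'$ or if $(\kappa G(\zeta')-G(\zeta))[x'-x]>0$.*

*Proof.* Up to a linear function, $V^*$ equals $\beta^{-1}\sum_{i=0}^p\tau_i\log\tau_i+\sum_j\sigma_j^2/(2\alpha_j)$. Its Bregman distance is

$$
\begin{aligned}
B(\zeta,\zeta')&=V^*(\zeta)-V^*(\zeta')-\nabla V^*(\zeta')^T(\zeta-\zeta')\\
&=\frac1\beta\sum_{i=0}^p\tau_i\log\frac{\tau_i}{\tau_i'}+\sum_j\frac{(\sigma_j-\sigma'_j)^2}{2\alpha_j}.
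\end{aligned}
$$

Since $\xi(x')=\nabla V^*(\zeta')$, we have $\Pi(x')-\Xi(x',\zeta)=B(\zeta,\zeta')$. With $h=x'-x$, it follows that

$$
\Pi(x')-\Pi(x)=\tfrac12G(\zeta)[h]+B(\zeta,\zeta').
$$

Exchange the two pairs, multiply by $\kappa$, and subtract the identity above. This gives

$$
\begin{aligned}
(1+\kappa)\big(\Pi(x)-\Pi(x')\big)={}&\tfrac12\big(\kappa G(\zeta')-G(\zeta)\big)[h]\\
&+(\kappa-1)\sum_j\frac{(\sigma_j-\sigma_j')^2}{2\alpha_j}+\frac1\beta\sum_{i=0}^p\tau_i'\,\psi\Big(\frac{\tau_i}{\tau_i'}\Big),
\end{aligned}
$$

where $\psi(\rho)=\kappa(\rho-1-\log\rho)-(\rho\log\rho-\rho+1)$. We have $\psi(1)=\psi'(1)=0$ and $\psi''(\rho)=(\kappa-\rho)/\rho^2$. Hence $\psi>0$ on $(0,\kappa]\setminus\{1\}$, and both assertions follow. ∎

## 4 Two special problems

Both special problems of [6] have $m=1$ and $G(\zeta)=A+\zeta I$. Whenever $\Pi$ is bounded below, statement 1 reduces to

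$$
\inf\Pi=\max\{\Pi^d(\zeta):\ \zeta\in\mathcal S_a,\ G(\zeta)\succeq0\}.
$$

This recovers the known hidden convexity of such problems [7, 11].

At a critical pair with nonsingular $G$, formula (8) shows that $\operatorname{ind}\nabla^2\Pi(\bar x)$ equals $k$ if $(\Pi^d)''(\bar\zeta)<0$, and $k-1$ otherwise. By statement 4, $\bar x$ is a local minimizer exactly when either $k=0$, or $k=1$ and $\bar\zeta$ is a local minimizer of $\Pi^d$. We now show that in both problems the multiplier orders all critical values, including those with singular $G$.

### 4.1 A fourth-order polynomial minimization problem

Let $\Pi_1(x)=\frac12A[x]-f^Tx+\frac\alpha2(\frac12|x|^2+c)^2$. The following is the analogue of a classical ordering for a quadratic on a sphere [8].

**Proposition 6.** *If $(x,\sigma)$ and $(x',\sigma')$ are critical pairs with $\sigma<\sigma'$, then $\Pi_1(x')<\Pi_1(x)$.*

*Proof.* The multiplier is a function of the point, so $x\ne x'$. Apply Theorem 5 with $\kappa=1$. ∎

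### 4.2 A minimax problem

Let $\Pi_2(x)=\frac12A[x]-f^Tx+\frac1\beta\log\big(1+e^{\beta(|x|^2/2+d)}\big)$. Here the Bregman distance is not symmetric, and we use $\kappa>1$.

**Proposition 7.** *Let $A+I\succeq0$, which holds whenever $\Pi_2$ is bounded below. If $(x,\tau)$ and $(x',\tau')$ are critical pairs with $\tau<\tau'$, then $\Pi_2(x')<\Pi_2(x)$.*

*Proof.* We have $\Pi_2(x)\le\frac12(A+I)[x]-f^Tx+\text{const}$, so boundedness below implies $A+I\succeq0$. Put $\kappa=(1-\tau)/(1-\tau')>1$. Then

$$
\kappa\tau_0'=\tau_0,\qquad \kappa\tau'-\tau=\kappa-1,\qquad \kappa G(\tau')-G(\tau)=(\kappa-1)(A+I)\succeq0 .
$$

Theorem 5 applies. ∎

## 5 Examples

**Example 1 (no semidefinite dual point).** Take $n=m=2$, $\xi(x)=(\frac12(x_1^2-x_2^2),\,x_1x_2)$ and $V(y)=2|y|^2$, with

$$
\Pi(x)=-\tfrac12|x|^2-x_1+V(\xi(x)).
$$

The trace of $G(\zeta)$ is always $-2$, so the global statements of [6, 15] do not apply.

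On the circle $\zeta=2(\cos2\theta,\sin2\theta)$, the matrix $G$ has eigenvalues $1$ and $-3$. The flat $L(\zeta)$ is the line through $(-\frac13,0)$ with direction $(\cos\theta,\sin\theta)$, so the circle is covering. On it,

$$
\Pi^d(\zeta)=-\tfrac12\cos^2\theta+\tfrac16\sin^2\theta-\tfrac12\ \ge\ -1=\Pi(1,0).
$$

Thus the circle solves $(\mathcal P^d)$ and certifies that $(1,0)$ is a global minimizer.

**Example 2 (the bound $\ell$ is sharp).** For $m\ge2$ and $x=(u,t)\in\mathbb R^{m-1}\times\mathbb R$, let

$$
\Pi(x)=-\tfrac12|u|^2+4t^2-8t+5\sum_{i=1}^{m-1}(tu_i)^2+\tfrac12(|x|^2-1)^2 .
$$

This has the form (1) with $p=0$, $r=m$ and $b_i=0$. With $s=|u|^2$,

$$
\Pi+4=\tfrac12s^2+\big(6t^2-\tfrac32\big)s+\tfrac12(t^2-1)^2+4(t-1)^2 .
$$

For $|t|\ge\frac12$ every term is nonnegative. For $|t|<\frac12$ the sum is at least $-\frac98+\frac9{32}+1>0$. Hence $(0,1)$ is the unique global minimizer.

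Its only multiplier is $0$, and $G(0)=\operatorname{diag}(-1,\dots,-1,8)$. By statement 1, every maximizing set in (7) contains a point with $k(\zeta)=m-1$.

When linear terms are allowed, $\ell=m$ can be necessary. Take $n=m$, $\xi(x)=x$, $V(y)=|y|^2$ and $A=-I$. Then $\Pi$ is bounded below and $G\equiv-I$.

**Example 3 (double-min duality fails on affine subspaces).** Take $n=2$, $p=1$, $r=0$ and

$$
\Pi(x)=-\tfrac12|x|^2-\tfrac12x_1x_2-2x_1+\log(1+e^{x_1x_2}).
$$

The range of $\xi(x)=x_1x_2$ is $\mathbb R$, which is convex. With $\tau=\frac12+s$,

$$
\Pi^d(\tau)=\frac2{1-s^2}-\tau\log\tau-(1-\tau)\log(1-\tau)=2+\log2+\tfrac23s^4+O(s^6).
$$

So $\bar\tau=\frac12$ is a strict local minimizer, with $\bar G=-I$ and $\bar x=(-2,0)$. Statement 3(b) of the triality theorem in [6] asserts that $\bar x$ is a local minimizer of $\Pi$ on some line.

However, $\nabla^2\Pi(\bar x)=\operatorname{diag}(-1,0)$, and

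$$
\Pi(-2,t)-\Pi(\bar x)=\log\cosh t-\tfrac12t^2<0\qquad(t\ne0).
$$

Thus $\bar x$ is a strict local maximizer on every line through it. It is a local minimizer on the curve $x_\tau=-(2,2s)/(1-s^2)$, as statement 4(b) predicts.

**Example 4 (both conditions in (H) are needed).** Let $\Pi(x)=-\frac12x_1^2+\frac12(x_1x_2)^2$, with $\xi(x)=x_1x_2$. Every point $(0,a)$ has the multiplier $0$, and $G(0)$ is singular. The point is a local maximizer if $|a|<1$ and a local minimizer if $|a|>1$. So for singular $G$, the behavior of $\Pi^d$ near $\bar\zeta$ does not determine the type of $\bar x$.

Next let $n=1$, $\xi(x)=x^2$, $V(y)=|y|$ and $\Pi(x)=-\frac12x^2+V(\xi(x))$. The strict minimizer $0$ has the multiplier set $[-1,1]$. At $\bar\zeta=0$ we have $\bar G=-1$, and $\Pi^d$ is locally constant. So statement 3 fails without uniqueness of the multiplier.

## 6 Conclusions

The canonical dual function determines the optimal value of every instance of $(\mathcal P)$ that is bounded below, provided single dual points are replaced by covering sets. For quartic and log-sum-exp problems, at most $m-1$ negative eigenvalues are needed, and this bound cannot be lowered. The same flats characterize local minimizers without any nondegeneracy assumption on $\nabla^2\Pi$. The indefinite saddle points left open in [6] are described by statement 5 of Theorem 4, and in both special problems their values are ordered by the multiplier.

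Formula (7) is an exact characterization, but it is not a convex program and we claim no complexity bound for it. It remains to find efficient ways of constructing good covering sets, and to decide whether they can always be chosen of dimension at most $\ell$.

## References

1. A. Agrachev, A. Lerario, Systems of quadratic inequalities. arXiv:1012.5731.
2. A. V. Arutyunov, Second-order conditions in extremal problems. The abnormal points. *Trans. Amer. Math. Soc.* 350 (1998).
3. A. V. Arutyunov, D. Yu. Karamzin, Necessary optimality conditions for abnormal problems with geometric constraints. *Zh. Vychisl. Mat. Mat. Fiz.* 47 (2007), 364–375.
4. G. Blekherman, A. Dunbar, A topological approach to simple descriptions of convex hulls of sets defined by three quadrics. arXiv:2405.18282.
5. I. M. Bomze, M. L. Overton, Narrowing the difficulty gap for the Celis–Dennis–Tapia problem. *Math. Program.* 151 (2015).
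6. Y. Chen, D. Y. Gao, Global solutions to nonconvex optimization of 4th-order polynomial and log-sum-exp functions. arXiv:1308.4732.
7. S.-C. Fang, D. Y. Gao, G.-X. Lin, R.-L. Sheu, W. Xing, Double well potential function and its optimization in the n-dimensional real space, Part I. arXiv:1410.5925.
8. G. E. Forsythe, G. H. Golub, On the stationary values of a second-degree polynomial on the unit sphere. *J. Soc. Indust. Appl. Math.* 13 (1965).
9. D. Y. Gao, C. Wu, On the triality theory for a quartic polynomial optimization problem. arXiv:1110.0293.
10. N. Q. Huy, N. H. Hung, T. V. Nghi, H. N. Tuan, N. V. Tuyen, Hidden convexity of quadratic systems and its application to quadratic programming. arXiv:2601.13511.
11. M. Song, Y. Xia, H. Liu, Local optimality conditions for a class of hidden convex optimization. arXiv:2109.03110.
12. J. F. Toland, Duality in nonconvex optimization. *J. Math. Anal. Appl.* 66 (1978).
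13. Y. Xia, R.-L. Sheu, S.-C. Fang, W. Xing, Double well potential function and its optimization in the n-dimensional real space, Part II. arXiv:1404.1963.
14. Y. Yuan, On a subproblem of trust region algorithms for constrained optimization. *Math. Program.* 47 (1990).
15. C. Zălinescu, On unconstrained optimization problems solved using CDT and triality theory. arXiv:1810.09009.

## Appendix

We use Sard's theorem, the dimension theory of semialgebraic sets, and two classical facts on degree.

- **Borsuk's theorem.** A continuous map from the closed $n$-ball to $\mathbb R^n$ that is odd and nonzero on the boundary has odd degree at $0$.
- **Mod 2 degree.** A smooth map from a compact $m$-manifold without boundary to $\mathbb R^m$, $m\ge1$, has an even number of preimages of each regular value.

*Proof of Lemma 2.* Consider the continuous odd map

$$
s:\mathbb S^n\to\mathbb R^n,\qquad s(h,t)=G_+(\varphi(h,t))\,h+t\,g(\varphi(h,t)).
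$$

It has no zero with $t=0$, because $G_+h=0$ implies $G[h]\le0$. We must find a zero at which $k(\varphi)\le m-1$.

The existence of such a zero passes to limits of $g$ and uniform limits of $\varphi$, since $\mathbb S^n$ is compact and $k$ is lower semicontinuous. The hypothesis does not involve $g$ and is stable under small uniform changes of $\varphi$. We may therefore perturb $g$ and $\varphi$ by arbitrarily small amounts, keeping $\varphi$ even.

*Step 1: perturbing $g$.* Let $\Omega$ be the open set where $G(\zeta)$ is nonsingular and $k(\zeta)=m$. If $k(\zeta)\ge m$ and $\zeta\notin\Omega$, then $\operatorname{rank}G_+(\zeta)\le n-m-1$. Hence the semialgebraic set

$$
\{w-g(\zeta):\ k(\zeta)\ge m,\ \zeta\notin\Omega,\ w\in\operatorname{Ran}G_+(\zeta)\}
$$

has dimension at most $n-1$.

The pairs $(\zeta,w)$ with $\zeta\in\Omega$ and $w\in\operatorname{Ran}G_+(\zeta)$ form a smooth $n$-manifold, possibly empty. On it, consider $\Theta(\zeta,w)=w-g(\zeta)$. Choose a small regular value $e$ of $\Theta$ outside the displayed set, and replace $g$ by $g+e$. Now $0$ is a regular value of $\Theta$. The set $\Theta^{-1}(0)$ is discrete and semialgebraic, hence finite. Therefore

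$$
Z=\{\zeta:\ k(\zeta)\ge m,\ g(\zeta)\in\operatorname{Ran}G_+(\zeta)\}
$$

is a finite subset of $\Omega$.

Near each $a\in Z$, choose a smooth $m\times n$ matrix $N(\zeta)$ of rank $m$ with kernel $\operatorname{Ran}G_+(\zeta)$. Then $N\Theta=-Ng$. At a zero of $\Theta$, the derivative $d(N\Theta)=N\,d\Theta$ is onto. So the map $\zeta\mapsto N(\zeta)g(\zeta)$ has an invertible derivative at $a$.

*Step 2: perturbing $\varphi$.* For $a\in Z$, let

$$
\Sigma_a=\{(h,t)\in\mathbb S^n:\ G_+(a)h+t\,g(a)=0\}.
$$

This linear system has rank $n-m$, so $\Sigma_a$ is an $m$-sphere. Approximate $\varphi$ by a smooth even map. Then add a small constant, chosen by Sard's theorem, so that each $a\in Z$ is a regular value of $\varphi|_{\Sigma_a}$.

Every zero of $s$ has $t\ne0$, and so satisfies $g(\varphi)\in\operatorname{Ran}G_+(\varphi)$. The zeros with $k(\varphi)\ge m$ therefore form the finite set

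$$
W=\bigcup_{a\in Z}\big(\varphi|_{\Sigma_a}\big)^{-1}(a).
$$

Each $\varphi|_{\Sigma_a}$ descends to a smooth map $\mathbb{RP}^m\to\mathbb R^m$. By the mod 2 degree, $W$ consists of an even number of antipodal pairs.

*Step 3: the zeros in $W$ are nondegenerate.* Let $\omega=(h,t)\in W$ and $a=\varphi(\omega)$. Since $G(a)$ is nonsingular, $s$ is smooth near $\omega$, and there

$$
N(\varphi)\,s=t\,(Ng)(\varphi).
$$

Suppose $ds(\dot\omega)=0$ for a tangent vector $\dot\omega=(\dot h,\dot t)$ at $\omega$. Both $s(\omega)$ and $(Ng)(a)$ vanish, so differentiating the identity gives $t\,d(Ng)\,d\varphi(\dot\omega)=0$. Hence $d\varphi(\dot\omega)=0$. It follows that

$$
0=ds(\dot\omega)=G_+(a)\dot h+\dot t\,g(a),
$$

so $\dot\omega$ is tangent to $\Sigma_a$. By Step 2, $d\varphi$ is injective on that tangent space, and $\dot\omega=0$.

*Step 4: counting.* Identify the hemisphere $t\ge0$ with the closed $n$-ball. By Borsuk's theorem, $s$ has odd degree on it. The hemisphere contains an even number of points of $W$, and each contributes $\pm1$ to the degree. So $s$ has a zero outside $W$, and at this zero $k(\varphi)\le m-1$. ∎
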